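# Quadratic convergence of adaptive approximations of the Monge–Kantorovich problem *via* aligned triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal cost of the Monge–Kantorovich problem is approximated with conforming $P1$ finite elements. An adaptive algorithm is devised that aligns each new triangulation with the gradient of the previous approximation. For data of bounded variation, on convex polytopes of dimension $d\ge2$ and on all polygonal Lipschitz domains, the error and a guaranteed upper bound for it are of order $N^{-2/d}$ in the number $N$ of elements. No regularity of the potential or the flux is assumed. On convex polytopes and for compactly supported data of bounded variation, the primal-dual gap with first order Raviart–Thomas fluxes has the same order. The triangulations need not be nested or shape regular. The exponent is optimal in the worst case, and for one smooth problem no sequence of bisection refinements does better than $N^{-2/(2d-1)}$.

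**Mathematics Subject Classification.** 65N15, 65N50, 49M25, 49Q22.

**Keywords and phrases.** Optimal transport, convergence rates, anisotropic mesh adaptation, primal-dual gap.

## 1. Introduction

### 1.1. Monge–Kantorovich problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain and let $f=f^+-f^-\in L^1(\Omega)$ have mean zero. If moving a unit of mass costs the length of its path, then the cheapest transfer of $f^+$ into $f^-$ costs

$$W=\max_{\phi\in\mathcal A}K(\phi),\qquad K(\phi)=\int_\Omega f\phi\,\mathrm dx,\qquad \mathcal A=\{\phi\in W^{1,\infty}(\Omega):|\nabla\phi|\le1\}.\tag{1.1}$$

The dual problem minimizes $D(p)=\int_\Omega|p|\,\mathrm dx$ among vector fields with $-\operatorname{div}p=f$ and zero normal trace, *cf.* [12]. We measure the accuracy of $\phi_h\in\mathcal A$ by

$$e(\phi_h)=W-K(\phi_h)\ge0.$$

### 1.2. Known convergence rates

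Bartels and Schön [4] combine $P1$ potentials with first order Raviart–Thomas fluxes and refine the mesh by means of the primal-dual gap. Their convergence statements are conditional. Corollary 3.3 of [4] asserts the rate $h^{1+\alpha}$ for right-angled triangulations and potentials in $W^{1+\alpha,\infty}(\Omega)$. Corollary 3.7 requires almost minimal fluxes that are bounded in a Sobolev norm, and Proposition 5.1 assumes that the estimator tends to zero. For generic potentials they expect at most the rate $h^{4/3}$. In adaptive experiments they observe the rate $\overline h^{\,2}$, where $\overline h^{\,-d}$ is the number of nodes.

Convergence of a mixed method is proved in [2]. For the linear program whose unknowns are indexed by all pairs of nodes, Bartels and Hertzog [3] obtain first order, and second order if the transport plan avoids the diagonal. First order is observed for a staggered scheme with singular data in [10]. For a strongly convex problem with the same constraint, the rates in [1] concern nonconforming elements and depend on the regularity of a dual solution. We know of no earlier proof of the quadratic rate for an adaptive finite element approximation of (1.1).

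### 1.3. Error estimation and convergence

We keep the finite elements of [4] and change the way in which meshes are adapted. Let $\Omega$ be a convex polytope or any polygonal Lipschitz domain, and let $f\in BV(\Omega)$. Our main result, Theorem 5.2, shows that the triangulations $\mathcal T_k$ and the discrete maximizers $\phi_k$ of Algorithm 5.1 satisfy

$$0\le W-K(\phi_k)\le\zeta_k\le C\,(\#\mathcal T_k)^{-2/d}\,\|f\|_{BV},$$

where $\zeta_k$ is an *a posteriori* estimator. This is the rate $\overline h^{\,2}$, with no assumption on the solutions. If $\Omega$ is convex and $f$ has compact support, then the same rate holds for the dual cost and for the gap estimator of [4], with its data term measured in a weaker norm.

The exponent $2/d$ cannot be improved uniformly in $f$, whichever triangulations are used (Prop. 6.3). Some change of the refinement strategy is necessary. We give a smooth $f$ with a smooth potential for which bisection yields at best the rate $\overline h^{\,2d/(2d-1)}$ and uniform refinement at best the rate $h$ (Prop. 6.1). In particular, Corollary 3.3 of [4] is not correct for $\alpha>0$.

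### 1.4. Alignment

Nodal interpolation may increase the Lipschitz constant, as is noted, *e.g.*, in [11]. The underlying difficulty is anisotropic. A vector of length $1-\delta$ remains in the unit ball under perturbations of order $\delta$ in its own direction and of order $\delta^{1/2}$ in orthogonal directions. The gradient of a suitably mollified admissible function varies by at most these amounts on the scale of the mollifier. Its interpolant therefore remains admissible if edges follow the gradient up to an angle of order $\delta^{1/2}$. The exact gradient is unknown, but a mesh that is aligned with the previous approximation is also aligned with a fixed convex combination of that approximation and the exact potential. This leads to a contraction of the error.

Several tools are borrowed. Meshes are commonly derived from Riemannian metrics and nets [6, 9], and flow-aligned meshes are known to improve rates for linear transport equations [8]. Symmetric admissible perturbations are familiar from the Dikin ellipsoids of interior point methods. For the flux we use Whitney forms [13], a correction in the manner of Bernardi and Raugel [5], and the Čech–de Rham homotopy argument, *cf.* [7].

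### 1.5. Outline

Section 2 fixes notation and introduces the smoothing of potentials. Aligned triangulations are constructed in Section 3, and Section 4 derives error estimates on them. The algorithm and the main theorem are in Section 5, and the lower bounds in Section 6. Appendix A treats smoothing on nonconvex polygons.

## 2. Preliminaries

### 2.1. Notation and finite element spaces

From now on $\Omega$ is a bounded convex polytope in $\mathbb R^d$ or a bounded polygonal Lipschitz domain in $\mathbb R^2$. We extend $f\in BV(\Omega)$ by zero and set $\|f\|_{BV}=\|f\|_{L^1}+|Df|(\mathbb R^d)$. For $u$ with mean zero let $\|u\|_*=\sup_{\phi\in\mathcal A}\int_\Omega u\phi\,\mathrm dx$. We write $\|\cdot\|_B$ for the norm of $L^\infty(B)$. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$, and $a\sim b$ means $ca\le b\le Ca$.

Triangulations are conforming and consist of nondegenerate simplices. The space $\mathcal S^1(\mathcal T_h)$ contains the continuous, elementwise affine functions. The first order Raviart–Thomas space with zero normal trace is $\mathcal RT^1_N(\mathcal T_h)$. It contains every elementwise affine field that has a weak divergence and vanishes near $\partial\Omega$.

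### 2.2. Regular vector fields

Given a smooth function $w>0$, we call a smooth vector field $q$ *$w$-regular* on a set if, at every point of this set,

$$|q+w\,\partial_vq|\le1\qquad\text{for all }|v|\le1.$$

This condition is preserved by convex combinations. Put $m=(1-|q|^2)^{1/2}$ and $a_\theta=1-\theta\cdot q$ for unit vectors $\theta$. Testing with $\theta$, and applying the parallelogram identity for $\pm v$, we obtain

$$w|\nabla a_\theta|\le a_\theta,\qquad w|Dq|\le m\le(2a_\theta)^{1/2}.\tag{2.1}$$

Let $\theta_x$ be a unit vector with $q(x)=|q(x)|\theta_x$, and let $v^\perp$ be the component of $v$ orthogonal to $\theta_x$. We define

$$|v|_x^2=|v|^2-(q(x)\cdot v)^2=|v^\perp|^2+m(x)^2(v\cdot\theta_x)^2.\tag{2.2}$$

For unit vectors we have $|\theta|_x^2=a_\theta a_{-\theta}$. Hence, where $m>0$ and for $v\neq0$,

$$w\,\big|\nabla_x\log|v|_x\big|\le1.\tag{2.3}$$

### 2.3. Smoothing of potentials

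Let $\rho(y)=c_d\exp(-(1+|y|^2)^{1/2})$ have integral one, and set $\rho_\kappa=\kappa^{-d}\rho(\cdot/\kappa)$. Then $|\nabla\rho|\le\rho$ and $|D^2\rho|\le C\rho$. We write $\Omega^+=\{x:\operatorname{dist}(x,\Omega)\le w(x)\}$.

**Lemma 2.1** (Smoothing)**.** *For $0<\kappa\le1$ there is a smooth function $w$, bounded above and below by positive numbers, with $\int_{\Omega^+}w^{-d}\,\mathrm dx\le C\kappa^{-d}$ and the following property. With every $\phi\in\mathcal A$ one can associate a smooth function $S\phi$ and a smooth field $q$ on $\mathbb R^d$ such that*

(i) *$\nabla S\phi$ is $w$-regular on $\Omega^+$;*

(ii) *$q$ is $w$-regular on $\mathbb R^d$, $\inf m>0$, and $|\nabla w|\le m$;*

(iii) *$|q-\nabla S\phi|\le1-|\nabla S\phi|$ in $\Omega$;*

(iv) *$|K(S\phi)-K(\phi)|\le c_S\kappa^2\|f\|_{BV}$, where $c_S$ depends only on $\Omega$.*

*Proof.* Nonconvex polygons are treated in Appendix A. For convex $\Omega$ we use the 1-Lipschitz extension

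$$\overline\phi(x)=\min\Big\{\max_{\overline\Omega}\phi,\ \min_{y\in\overline\Omega}\big(\phi(y)+|x-y|\big)\Big\}$$

and set $w=\kappa$, $S\phi=\overline\phi*\rho_\kappa$, and $q=\nabla S\phi$. For $|v|\le 1$ the function $\rho_\kappa+\kappa\partial_v\rho_\kappa$ is a probability density, so $q$ is $w$-regular. Since $\nabla\overline\phi$ has compact support, $|q|<1$ everywhere and $q\to0$ at infinity. This proves (i)–(iii). For every 1-Lipschitz function $u$ on $\mathbb R^d$, the symmetry of $\rho$ gives

$$K(u)-K(u*\rho_\kappa)=\frac12\iint\rho_\kappa(y)\big(f(x+y)-f(x)\big)\big(u(x+y)-u(x)\big)\,\mathrm dx\,\mathrm dy.\tag{2.4}$$

This implies (iv) with $c_S=\frac12\int|y|^2\rho\,\mathrm dy$. □

## 3. Aligned triangulations

In this section $w$ and $q$ are as in Lemma 2.1, and $\varepsilon>0$ is sufficiently small in terms of $d$. Except in Proposition 3.3, all constants depend only on $d$. We let $\operatorname{dist}_q$ be the Riemannian distance with length element $|v|_x/w(x)$ and denote its open balls by $\mathcal B(z,r)$.

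### 3.1. Local grids

**Lemma 3.1** (Flow boxes)**.** *There is $r>0$, depending only on $d$, such that the following holds for every $z\in\mathbb R^d$.*

(i) *We have $w\sim w(z)$ on $\mathcal B(z,4r)$, and subsets of this ball that are $r$-separated for $\operatorname{dist}_q$ have at most $C$ points.*

(ii) *There is a uniformly shape regular triangulation $\mathcal G_z$ of $\mathbb R^d$ with diameters $\sim\varepsilon w(z)$ in which every simplex $T$ with a vertex in $\mathcal B(z,2r)$ lies in $\mathcal B(z,3r)$ and has an edge whose unit direction $t_T$ satisfies $|t_T|_x\le Cm(x)$ for $x\in T$.*

*Proof.* After a dilation we have $w(z)=1$. Define a curve by $\gamma(0)=z$ and

$$\gamma'=q(\gamma)\quad\text{if }|q(z)|\ge1/2,\qquad\gamma'=\theta_z\quad\text{otherwise}.$$

Let $\tau(t)=\int_0^tm(\gamma(s))\,\mathrm ds$, and consider the bounded interval on which $|\tau|\le1/8$. There we have $|w(\gamma)-1|\le1/8$, and (2.1) gives $|q(\gamma)-q(z)|\le1/7$. Thus $|\gamma'|\le1$ and $\gamma'\cdot\theta_z\ge1/4$. We claim that

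$$|\alpha\gamma'+u|_{\gamma}\sim m(\gamma)|\alpha|+|u|\qquad\text{for }\alpha\in\mathbb R,\ u\perp\theta_z.\tag{3.1}$$

In the second case this holds because $|q(\gamma)|\le3/4$. In the first case $|\gamma'|_\gamma\le m(\gamma)$ gives the upper bound. By (2.2), the left-hand side is at least $m(\gamma)|\alpha|/4$ and at least $\operatorname{dist}(u,\mathbb R\gamma')\ge|u|/4$.

The map $Y(\tau(t),u)=\gamma(t)+u$ is a diffeomorphism from the convex set

$$V=\{(\tau,u):|\tau|<1/8,\ u\perp\theta_z,\ |u|<1/8\}$$

onto a neighborhood of $z$ in which $3/4\le w\le5/4$. By (2.3) and (3.1), it pulls the Riemannian metric back to one that is uniformly equivalent to the euclidean metric. Consequently $Y$ is $C$-Lipschitz for $\operatorname{dist}_q$, and every path from $z$ that leaves $Y(V/2)$ has length at least $4r$ for some $r=r(d)>0$. Hence $\mathcal B(z,4r)\subset Y(V/2)$, and $r$-separated points have $r/C$-separated preimages in $V$. This proves (i).

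Continue $\gamma$ beyond the interval with velocity $\theta_z$, and let $\gamma_\varepsilon$ be its piecewise affine interpolant on $\varepsilon\mathbb Z$. Take the Kuhn triangulation of the cubic grid of width $\varepsilon$ in $\mathbb R\times\theta_z^\perp$, and let $\mathcal G_z$ be its image under $(t,u)\mapsto\gamma_\varepsilon(t)+u$. On each layer this map is affine, with uniformly bounded derivative and inverse derivative. Each Kuhn simplex has an edge in the $t$ direction, whose image is the vector $\gamma(t+\varepsilon)-\gamma(t)$. If the simplex has a vertex in $\mathcal B(z,2r)$, then $|\tau|\le1/16+\varepsilon$ on $[t,t+\varepsilon]$, so (2.3) and (3.1) bound $|t_T|_x$ as asserted. The diameter of the simplex for $\operatorname{dist}_q$ is at most $C\varepsilon\le r$. □

### 3.2. Quasi-interpolation

The local grids do not match. We blend them and then restore exactness for affine functions by a piecewise projective change of variables.

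**Proposition 3.2** (Aligned quasi-interpolant)**.** *There are points $x_i$ and Lipschitz functions $\lambda_i\ge0$ on $\mathbb R^d$ such that $Jv=\sum_iv(x_i)\lambda_i$ and the euclidean balls $B_x=B(x,C\varepsilon w(x))$ have the following properties.*

(i) *We have $Jv=v$ for affine $v$.*

(ii) *Every $x$ lies in the supports of at most $C$ functions $\lambda_i$, and for these $x_i\in B_x$. Moreover, $|\nabla\lambda_i|\le C/(\varepsilon w)$.*

(iii) *For almost every $x$, all unit vectors $\theta$, and all locally Lipschitz $v$,*

$$|\partial_\theta Jv(x)|\le C\big(\|\partial_\theta v\|_{B_x}+|\theta|_x\|\nabla v\|_{B_x}\big).\tag{3.2}$$

*Proof.* *Step 1: blending.* Let $Z$ be a maximal $r$-separated set for $\operatorname{dist}_q$, and put $b_z=(2-\operatorname{dist}_q(\cdot,z)/r)_+$. With the nodal interpolant $\mathcal I_z$ on $\mathcal G_z$, define

$$Av=\sum_{z\in Z}\mathcal I_z(b_zv)=\sum_iv(x_i)\mu_i,\qquad a=A1,\qquad\widehat Jv=Av/a.$$

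Here $i$ runs through the pairs formed by a point $z\in Z$ and a vertex $x_i$ of $\mathcal G_z$ with $b_z(x_i)>0$, and $\mu_i$ is $b_z(x_i)$ times the corresponding hat function. A simplex of $\mathcal G_z$ with such a vertex is called *active*. By Lemma 3.1, a ball $B(x,C\varepsilon w(x))$ meets a bounded number of active simplices, all of diameter $\sim\varepsilon w(x)$. Maximality of $Z$ gives $\max_zb_z\ge1$, so that $1/2\le a\le C$.

*Step 2: stability.* Fix a point $x$ outside the boundaries of the active simplices, and normalize $w(x)=1$. Let $B=B(x,C\varepsilon)$ contain all active simplices that contain $x$. For a unit vector $\theta$ set

$$\nu=|\theta|_x,\qquad|\xi|_\theta=|\xi|+\nu^{-1}|\theta\cdot\xi|,\qquad[v]=\operatorname*{ess\,sup}_B|\nabla v|_\theta.$$

The definition of $b_z$ and (2.3) give $[b_z]\le C$. Let $T\in\mathcal G_z$ be active with $x\in T$. By (2.2) and $m(x)\le\nu$, both $t_T$ and $\theta$ are within distance $C\nu$ of $\pm\theta_x$. We may thus assume $|t_T-\theta|\le C\nu$. The derivative of $\mathcal I_zv$ in the direction $t_T$ is a difference quotient of $v$, which is bounded by $\|\partial_\theta v\|_B+C\nu\|\nabla v\|_B$. Shape regularity gives $|\nabla\mathcal I_zv(x)|\le C\|\nabla v\|_B$. Together these yield

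$$|\nabla\mathcal I_zv(x)|_\theta\le C[v].\tag{3.3}$$

In particular, $|\nabla a(x)|_\theta\le C$. If $v(x)=0$, then $\|v\|_B\le C\varepsilon[v]$ and $[b_zv]\le C[v]$. Since $\widehat J$ preserves constants, (3.3) and the quotient rule show for all $v$ that

$$|\nabla\widehat Jv(x)|_\theta\le C[v].\tag{3.4}$$

*Step 3: affine functions.* Let $v(y)=\xi\cdot(y-x)$ and $\widetilde b_z=b_z-b_z(x)$. Near $x$ we have

$$Av-av=\sum_z\big(\mathcal I_z(\widetilde b_zv)-v\,\mathcal I_z\widetilde b_z\big),$$

where we sum over those $z$ for which $x$ lies in an active simplex of $\mathcal G_z$. We have $\|\widetilde b_z\|_B\le C\varepsilon$ and $[\widetilde b_zv]\le C\varepsilon|\xi|_\theta$. Hence the value of the sum at $x$ is at most $C\varepsilon^2|\xi|$ in modulus, and by (3.3) its gradient is at most $C\varepsilon|\xi|_\theta$ in the norm $|\cdot|_\theta$. For the map $\Phi=\sum_ix_i\mu_i/a$ it follows that

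$$|D\Phi(x)^\top\xi-\xi|_\theta\le C\varepsilon|\xi|_\theta.\tag{3.5}$$

Choosing $\theta\perp q(x)$, so that $\nu=1$, shows that $\Phi-\mathrm{id}$ has Lipschitz constant at most $1/2$. Thus $\Phi$ is a bi-Lipschitz bijection of $\mathbb R^d$.

*Step 4: change of variables.* Set $\lambda_i=(\mu_i/a)\circ\Phi^{-1}$, so that $Jv=(\widehat Jv)\circ\Phi^{-1}$. Then $\sum_i\lambda_i=1$ and $\sum_ix_i\lambda_i=\mathrm{id}$, which is (i). Since $|\Phi(x)-x|\le C\varepsilon w(x)$, Step 1 gives (ii). Finally, $\nabla Jv(\Phi(x))=D\Phi(x)^{-\top}\nabla\widehat Jv(x)$, so (3.4) and (3.5) imply $|\nabla Jv(\Phi(x))|_\theta\le C[v]$. In view of (2.3), this is (iii) at the point $\Phi(x)$. □

### 3.3. The triangulation

**Proposition 3.3** (Number of elements)**.** *There is a triangulation $\mathcal T_h$ of $\Omega$ with $\lambda_i|_\Omega\in\mathcal S^1(\mathcal T_h)$ for all $i$ and $\#\mathcal T_h\le C\varepsilon^{-d}\int_{\Omega^+}w^{-d}\,\mathrm dx$.*

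*Proof.* Tile $\mathbb R^d$ by the maximal dyadic cubes $Q$ with side length at most $\varepsilon\min_Qw$. Since $|\nabla w|\le1$, the side lengths are $\sim\varepsilon w$. Cut each cube by the hyperplanes that contain facets of the active simplices meeting it. This gives a bounded number of convex polytopes $P$ per cube, and all $\mu_i$ are affine on each of them.

On $P$ the map $\Phi$ is projective with a positive denominator, so $\Phi(P)$ is the convex hull of the images of the vertices. The $d+1$ affine functions $a,a\Phi_1,\dots,a\Phi_d$ are linearly independent on $P$, because $\Phi(P)$ does not lie in a hyperplane. Each $\mu_i$ is therefore a linear combination of them, which means that $\lambda_i$ is affine on $\Phi(P)$.

Cut the sets $\Phi(P)$ by the hyperplanes that contain facets of $\Omega$. We obtain a tiling of $\mathbb R^d$ by convex polytopes, each with a bounded number of faces and neighbors. The tiles in $\overline\Omega$ come from cubes in $\Omega^+$, so their number is at most $C\varepsilon^{-d}\int_{\Omega^+}w^{-d}\,\mathrm dx$.

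It remains to achieve conformity. For every tile containing a point $x$, take its face that has $x$ in its relative interior, and let $F(x)$ be the intersection of these relative interiors. At $y\in F(x)$ these tiles have the same tangent cones as at $x$. They therefore fill a neighborhood of $y$, no other tile contains $y$, and $F(y)=F(x)$. Thus the sets $F(x)$ partition $\mathbb R^d$ into relatively open convex polytopes, with a bounded number in each tile. If $y\in\overline{F(x)}$, then $F(y)\subset\overline{F(x)}$. By induction on the dimension, we triangulate each of them by joining a relative interior point to its triangulated boundary. This produces a bounded number of simplices per tile. □

## 4. Error estimates

We now fix $\varepsilon$, depending only on $d$, so small that Section 3 and the smallness conditions in the proofs below apply. For $\widetilde\phi\in\mathcal A$ and $0<\kappa\le1$, let $q$ be the field associated with $\widetilde\phi$ in Lemma 2.1. We denote the triangulation from Proposition 3.3 by $\mathcal T_h=\mathcal T(\widetilde\phi,\kappa)$. It satisfies

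$$\#\mathcal T(\widetilde\phi,\kappa)\le C\kappa^{-d}.\tag{4.1}$$

### 4.1. *A priori* estimate for primal cost

**Proposition 4.1** (Contraction)**.** *Every maximizer $\phi_h$ of $K$ on $\mathcal S^1(\mathcal T_h)\cap\mathcal A$ satisfies*

$$e(\phi_h)\le\tfrac18\,e(\widetilde\phi)+2c_S\kappa^2\|f\|_{BV}.$$

*Proof.* Let $\phi$ be a maximizer in (1.1), and set $\psi=\frac1{16}S\widetilde\phi+\frac{15}{16}S\phi$. Then $\nabla\psi$ is $w$-regular on $\Omega^+$, and

$$e(\psi)\le\tfrac1{16}e(\widetilde\phi)+c_S\kappa^2\|f\|_{BV}.$$

Fix $x\in\Omega$ at which (3.2) holds, and write $\nabla\psi(x)=(1-\delta)\theta$ with $|\theta|=1$ and $\delta\in[0,1]$. Lemma 2.1(iii) gives

$$|\theta|_x^2\le2(1-\theta\cdot q(x))\le4\big(1-\theta\cdot\nabla S\widetilde\phi(x)\big)\le64\,\delta.$$

We have $B_x\subset\Omega^+$. Applying (2.1) to $\nabla\psi$ shows that on $B_x$

$$1-\partial_\theta\psi\le2\delta,\qquad w|\nabla\partial_\theta\psi|\le2\delta,\qquad w|D^2\psi|\le2\delta^{1/2}.$$

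The difference $v$ between $\psi$ and its affine Taylor polynomial at $x$ thus satisfies $\|\partial_\theta v\|_{B_x}\le C\varepsilon\delta$ and $\|\nabla v\|_{B_x}\le C\varepsilon\delta^{1/2}$. For $E=\nabla(J\psi-\psi)(x)=\nabla Jv(x)$, estimate (3.2) yields $|\theta\cdot E|\le C\varepsilon\delta$ and $|E|\le C\varepsilon\delta^{1/2}$, with $C=C(d)$. Hence

$$|\nabla\psi(x)\pm E|^2\le(1-\delta)^2+C\varepsilon\delta\le1.$$

Both $J\psi$ and $2\psi-J\psi$ therefore belong to $\mathcal A$. Since $J\psi\in\mathcal S^1(\mathcal T_h)$, we conclude that

$$e(\phi_h)\le e(J\psi)\le e(J\psi)+e(2\psi-J\psi)=2e(\psi).\qquad\square$$

### 4.2. *A posteriori* estimates for primal cost

Inserting $e(\widetilde\phi)=e(\phi_h)+K(\phi_h)-K(\widetilde\phi)$ into Proposition 4.1 gives a bound that needs no flux.

**Corollary 4.2** (Two-level estimate)**.** *In the setting of Proposition 4.1,*

$$e(\phi_h)\le\zeta(\phi_h,\widetilde\phi,\kappa)=\tfrac17\big(K(\phi_h)-K(\widetilde\phi)+16\,c_S\kappa^2\|f\|_{BV}\big).$$

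The second bound is that of ([4], Prop. 3.5), with the data term kept in the norm $\|\cdot\|_*$. Let $p_h\in\mathcal RT^1_N(\mathcal T_h)$ and $f_h=-\operatorname{div}p_h$. Integration by parts gives

$$W\le D(p_h)+\|f-f_h\|_*,\qquad\Big|K(\phi_h)-\int_\Omega p_h\cdot\nabla\phi_h\,\mathrm dx\Big|\le\|f-f_h\|_*.\tag{4.2}$$

The gap estimator $\eta(\phi_h,p_h)=\int_\Omega(|p_h|-p_h\cdot\nabla\phi_h)\,\mathrm dx+2\|f-f_h\|_*$ therefore satisfies

$$e(\phi_h)\le\eta(\phi_h,p_h)\le e(\phi_h)+D(p_h)-W+3\|f-f_h\|_*.\tag{4.3}$$

### 4.3. *A priori* estimate for dual cost

In this subsection $\Omega$ is convex, so that $w=\kappa$ and $q=\nabla S\widetilde\phi$. We set $h=\varepsilon\kappa$. Since the elements may be thin, we replace the canonical flux interpolant by one built from the functions $\lambda_i$.

We identify a function $u$ with the $d$-form $u\,\mathrm dx$, and a field $p$ with the $(d-1)$-form $\iota_p\mathrm dx$, where $\iota$ denotes contraction. Then $\mathrm dp$ corresponds to $\operatorname{div}p$. For a tuple $I=(i_0,\dots,i_k)$ let $[x_I]$ be the oriented, possibly degenerate simplex with vertices $x_{i_0},\dots,x_{i_k}$, and let $\omega_I=\lambda_{i_0}\mathrm d\lambda_{i_1}\wedge\dots\wedge\mathrm d\lambda_{i_k}$. Summing over all tuples of the appropriate length, we define, for a smooth $k$-form $\alpha$ and a smooth field $p$,

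$$\Pi\alpha=\sum_I\Big(\int_{[x_I]}\alpha\Big)\omega_I,\qquad J_Fp=Jp+\sum_I\Big(\int_{[x_I]}(p-\overline p_I)\Big)\omega_I.$$

Here $J$ acts componentwise, and $\overline p_I$ is the average of $p$ over the $d$ vertices of $[x_I]$. We will use

$$\sum_i\lambda_i=1,\qquad\sum_i\mathrm d\lambda_i=0,\qquad\sum_i\lambda_i(x)(x_i-x)=0,\qquad\sum_ix_i\otimes\nabla\lambda_i=\mathrm{Id}.\tag{4.4}$$

In particular, a term that contains $\mathrm d\lambda_i$ and is otherwise independent of $i$ vanishes upon summation. Stokes' theorem thus gives $\mathrm d\Pi=\Pi\mathrm d$.

**Lemma 4.3** (Flux interpolation)**.** *The field $J_Fp$ is elementwise affine, and $\operatorname{div}J_Fp=\Pi\operatorname{div}p$ weakly. For almost every $x$, with $\perp$ referring to the fixed vector $\theta=\theta_x$ and with $C=C(d)$,*

$$|(J_Fp-p)(x)|\le Ch^2\|D^2p\|_{B_x},$$

$$|(J_Fp-p)^\perp(x)|\le Ch^2\big(\|D^2p^\perp\|_{B_x}+\|\nabla\operatorname{div}p\|_{B_x}+m(x)\|D^2p\|_{B_x}\big).$$

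*Proof.* We have $J_Fp=\Pi p+Jp-\sum_I(\int_{[x_I]}\overline p_I)\omega_I$. In the exterior derivative of the last sum, antisymmetry allows us to replace $\overline p_I$ by $p(x_{i_0})$. Summing over $i_1,\dots,i_{d-1}$ with (4.4) leaves $\sum_{i_0}\mathrm d\lambda_{i_0}\wedge p(x_{i_0})=\mathrm dJp$. Hence $\mathrm dJ_Fp=\Pi\,\mathrm dp$.

The operator $J_F$ reproduces affine fields, and $|J_Fp(x)|\le C\|p\|_{B_x}$ by Proposition 3.2(ii). This proves the first estimate. Likewise, $|(Jp-p)^\perp(x)|\le Ch^2\|D^2p^\perp\|_{B_x}$.

The length of $(J_Fp-Jp)^\perp$ is the norm of the form

$$\iota_\theta(J_Fp-Jp)=(d-1)\sum_{i_0,i_2,\dots,i_{d-1}}\lambda_{i_0}\,(\partial_\theta JG)\,\mathrm d\lambda_{i_2}\wedge\dots\wedge\mathrm d\lambda_{i_{d-1}},$$

where $G(y)$ is the coefficient $\int_{[x_I]}(p-\overline p_I)$ with $x_{i_1}$ replaced by $y\in B_x$. Write $G=\mathbf n\cdot\mathbf r$, where $\mathbf n$ is the area normal of the simplex and $\mathbf r$ is the mean of $p$ over the simplex minus its vertex average. Then $|\mathbf n|+h|D\mathbf n|\le Ch^{d-1}$ and $\partial_\theta\mathbf n\perp\theta$. With all norms taken over $B_x$,

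$$|\mathbf r|\le Ch^2\|D^2p\|,\qquad|\mathbf r^\perp|\le Ch^2\|D^2p^\perp\|,\qquad|\partial_v\mathbf r|\le Ch\|D\partial_vp\|.$$

The last bound holds because $\partial_v\mathbf r$ is the mean of $t_1(\partial_vp-\partial_vp(y))$, where $t_1$ is the barycentric coordinate of the vertex $y$. Since $\partial_\theta p=(\operatorname{div}p-\operatorname{div}p^\perp)\theta+\partial_\theta p^\perp$, we obtain

$$\|\partial_\theta G\|\le Ch^d\big(\|D^2p^\perp\|+\|\nabla\operatorname{div}p\|\big),\qquad\|\nabla G\|\le Ch^d\|D^2p\|.$$

The second estimate follows from (3.2), $|\theta|_x=m(x)$, and $|\mathrm d\lambda_i|\le C/h$. □

**Lemma 4.4** (Data interpolation)**.** *For every smooth function $u$ there is a field $\beta$ with $u-\Pi u=\operatorname{div}\beta$ and $|\beta(x)|\le Ch^2\|\nabla u\|_{B_x}$.*

*Proof.* On forms of degree $l\ge1$ define the Poincaré operators

$$H_i\alpha(x)=\int_0^1t^{l-1}\iota_{x-x_i}\alpha\big(x_i+t(x-x_i)\big)\,\mathrm dt,$$

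which satisfy $\mathrm dH_i+H_i\mathrm d=\mathrm{id}$. For $\alpha=u\,\mathrm dx$ set

$$\alpha_k=\sum\mathrm d\lambda_{i_1}\wedge\dots\wedge\mathrm d\lambda_{i_k}\wedge H_{i_k}\cdots H_{i_1}\alpha\qquad(0\le k\le d),$$

$$\beta_k=\sum\lambda_j\,\mathrm d\lambda_{i_1}\wedge\dots\wedge\mathrm d\lambda_{i_k}\wedge H_jH_{i_k}\cdots H_{i_1}\alpha\qquad(0\le k<d).$$

The form $\mathrm dH_jH_{i_k}\cdots H_{i_1}\alpha$ equals $H_{i_k}\cdots H_{i_1}\alpha$ up to terms that omit one of $i_1,\dots,i_k$. Hence $\mathrm d\beta_k=(-1)^k(\alpha_k+\alpha_{k+1})$, and $\beta=\sum_k\beta_k$ satisfies $\mathrm d\beta=\alpha-(-1)^d\alpha_d$. The number $(-1)^dH_{i_d}\cdots H_{i_1}\alpha(x)$ is the integral of $\alpha$ over $[x,x_{i_1},\dots,x_{i_d}]$. Replacing $x$ by $x_{i_0}$ changes this integral by terms that omit one of $i_1,\dots,i_d$. Thus $(-1)^d\alpha_d=\Pi\alpha$.

Proposition 3.2(ii) gives $|\beta_k(x)|\le Ch\|u\|_{B_x}$. For constant $u$, the form $H_jH_{i_k}\cdots H_{i_1}\alpha(x)$ is a fixed multiple of $\iota_{x-x_j}\iota_{x-x_{i_k}}\cdots\iota_{x-x_{i_1}}\alpha$, so $\beta_k=0$ by (4.4). Subtracting the constant $u(x)$ proves the bound. □

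Assume now that $\operatorname{dist}(\operatorname{supp}f,\partial\Omega)\ge3R>0$ and $\kappa\le R$. Fix a smooth cutoff $0\le\chi\le1$ that is supported in $B(0,R)$ and equals one on $B(0,R/2)$. We approximate $f$ by the elementwise constant function

$$f_h=\Pi\widetilde f,\qquad\widetilde f=f*(\chi\rho_\kappa).\tag{4.5}$$

**Proposition 4.5** (Dual estimate)**.** *Under these assumptions $\|f-f_h\|_*\le C\kappa^2\|f\|_{BV}$, and there is $p_h\in\mathcal RT^1_N(\mathcal T_h)$ with $-\operatorname{div}p_h=f_h$ and*

$$D(p_h)-W\le C\big(e(\widetilde\phi)+\kappa^2\|f\|_{BV}\big).$$

*The constants depend only on $\Omega$ and $R$.*

*Proof.* The $L^1$ and $L^\infty$ norms of $(1-\chi)\rho_\kappa$ are at most $C\kappa^2$. Applying (2.4) to the extensions $\overline\phi$, normalized to vanish at a point of $\Omega$, gives $\|f-\widetilde f\|_*\le C\kappa^2\|f\|_{BV}$. The kernel $\rho_\kappa$ changes by a bounded factor under shifts of length $Ch$, so $\|\nabla\widetilde f\|_{B_x}\le C(|Df|*\rho_\kappa)(x)$. The field $\beta$ from Lemma 4.4 for $u=\widetilde f$ has compact support in $\Omega$. Hence $\|\widetilde f-f_h\|_*\le\|\beta\|_{L^1}\le C\kappa^2\|f\|_{BV}$.

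By ([12], Thm. 4.6) there is a vector measure $p^*=n\sigma$, supported in the convex hull of $\operatorname{supp}f$, with $|n|=1$, $\sigma\ge0$, $-\operatorname{div}p^*=f$, and $\sigma(\mathbb R^d)=W$. Set

$$p=p^**\rho_\kappa,\qquad s=\sigma*\rho_\kappa,\qquad g=s-p\cdot q,\qquad b=\kappa^2|Df|*\rho_\kappa.$$

Two applications of (2.4) give

$$\int_{\mathbb R^d}g\,\mathrm dx=W-K\big((S\widetilde\phi)*\rho_\kappa\big)\le e(\widetilde\phi)+2c_S\kappa^2\|f\|_{BV}.\tag{4.6}$$

Fix $x$ and $\theta=\theta_x$. We have

$$2g(x)=\int\rho_\kappa(x-y)\big(|n(y)-q(x)|^2+m(x)^2\big)\,\mathrm d\sigma(y).$$

Thus, at $x$, we have $sm^2\le2g$ and $\int\rho_\kappa(x-y)|n^\perp|\,\mathrm d\sigma\le(2sg)^{1/2}$. The properties of $\rho$ then imply

$$\kappa^2\|D^2p\|_{B_x}\le Cs,\qquad|p^\perp|+\kappa^2\|D^2p^\perp\|_{B_x}\le C(sg)^{1/2},\qquad\kappa^2\|\nabla\operatorname{div}p\|_{B_x}\le Cb.$$

For $\widehat p=J_Fp$, Lemma 4.3 yields

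$$|\widehat p-p|\le C(d)\varepsilon^2s\le s/4,\qquad|\widehat p^\perp|\le C\big((sg)^{1/2}+b\big).$$

Since also $|\widehat p|\le2s$, it follows that $|\widehat p^\perp|^2\le Cs(g+b)$. We claim that

$$|\widehat p|-\widehat p\cdot q\le C(g+b).\tag{4.7}$$

This is immediate if $g\ge s/2$. Otherwise $p\cdot\theta\ge s/2$ and $\widehat p\cdot\theta\ge s/4$, so that

$$|\widehat p|-\widehat p\cdot q\le\frac{|\widehat p^\perp|^2}{2\,\widehat p\cdot\theta}+(1-|q|)\,\widehat p\cdot\theta\le C(g+b)+2sm^2.$$

Finally, let $p_h=J_F(p^**(\chi\rho_\kappa))$. This field vanishes near $\partial\Omega$ and satisfies $-\operatorname{div}p_h=f_h$ and $|p_h-\widehat p|\le C\kappa^2W\le C\kappa^2\|f\|_{BV}$. Moreover,

$$\int_\Omega p_h\cdot q\,\mathrm dx=\int_\Omega f_h\,S\widetilde\phi\,\mathrm dx\le W+\|f-f_h\|_*.$$

Integrating (4.7) over $\Omega$ and using (4.6) completes the proof. □

## 5. Convergence of approximations

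**Algorithm 5.1** (Adaptive alignment)**.** Set $\phi_0=0$ and $k=1$.

(1) Construct $\mathcal T_k=\mathcal T(\phi_{k-1},2^{-k})$.

(2) Find a maximizer $\phi_k$ of $K$ on $\mathcal S^1(\mathcal T_k)\cap\mathcal A$.

(3) Evaluate $\zeta_k=\zeta(\phi_k,\phi_{k-1},2^{-k})$, and stop if it is below a given tolerance.

(4) Replace $k$ by $k+1$ and return to (1).

**Theorem 5.2** (Quadratic convergence)**.** *Let $\Omega$ be a bounded convex polytope in $\mathbb R^d$, $d\ge2$, or a bounded polygonal Lipschitz domain in $\mathbb R^2$. Let $f\in BV(\Omega)$ have mean zero.*

(i) *For all $k\ge1$ we have $\#\mathcal T_k\le C2^{dk}$ and*

$$0\le W-K(\phi_k)\le\zeta_k\le C4^{-k}\|f\|_{BV}\le C'(\#\mathcal T_k)^{-2/d}\|f\|_{BV},$$

*with constants that depend only on $\Omega$.*

(ii) *Assume in addition that $\Omega$ is convex, $\operatorname{dist}(\operatorname{supp}f,\partial\Omega)\ge3R$, and $2^{-k}\le R$. Let $p_k$ minimize $D$ on $\mathcal RT^1_N(\mathcal T_k)$ subject to $-\operatorname{div}p_k=f_h$, with $f_h$ from (4.5). Then*

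$$|D(p_k)-W|+\eta(\phi_k,p_k)\le C(\Omega,R)\,(\#\mathcal T_k)^{-2/d}\|f\|_{BV}.$$

*Proof.* The bound for $\#\mathcal T_k$ is (4.1). Proposition 4.1 gives

$$4^ke(\phi_k)\le\tfrac12\,4^{k-1}e(\phi_{k-1})+2c_S\|f\|_{BV}.$$

Since $e(\phi_0)=W\le C\|f\|_{L^1}$, we obtain $e(\phi_k)\le C4^{-k}\|f\|_{BV}$. Corollary 4.2 and $K(\phi_k)-K(\phi_{k-1})\le e(\phi_{k-1})$ prove (i). Part (ii) follows from (i), Proposition 4.5, (4.2), and (4.3). □

**Remark 5.3.**

(i) Let $\Omega$ be convex, and assume instead of $f\in BV(\Omega)$ that $\|f(\cdot+y)-f\|_{L^1(\mathbb R^d)}\le M|y|^s$ for some $s\in[0,1]$. Then (2.4) is bounded by $CM\kappa^{1+s}$, and the same recursion gives $e(\phi_k)=\mathcal O((\#\mathcal T_k)^{-(1+s)/d})$. The case $s=0$ covers all integrable data.

(ii) Replacing a convex $\Omega$ by a larger convex polytope does not change $W$. The support condition in Theorem 5.2(ii) can always be met in this way.

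(iii) The theorem counts elements, not arithmetic operations, and steps (1) and (2) are taken to be exact. We have not optimized the constants or tested the construction numerically. Nonconvex polyhedra with $d\ge3$ are not covered, and neither is the dual estimate on nonconvex polygons.

## 6. Lower bounds

Both examples rest on the following identity. Let $\phi\in\mathcal A$ have a unit gradient $n=\nabla\phi$ almost everywhere, let $p=|p|n$ be smooth with compact support in $\Omega$, and set $f=-\operatorname{div}p$. Then $\phi$ is a maximizer, and every $\phi_h\in\mathcal A$ satisfies

$$e(\phi_h)=\int_\Omega|p|(1-n\cdot\nabla\phi_h)\,\mathrm dx=\frac12\int_\Omega|p|\big(|n-\nabla\phi_h|^2+1-|\nabla\phi_h|^2\big)\,\mathrm dx.\tag{6.1}$$

### 6.1. Bisection

The refinements of an initial triangulation by newest vertex bisection are uniformly shape regular, and their facets have only finitely many normal directions. We write $h_T=\operatorname{diam}T$ and $h_{\min}=\min_Th_T$.

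**Proposition 6.1** (Fixed directions)**.** *There is $f\in C_c^\infty(\Omega)$ with a maximizer $\phi\in C^\infty(\overline\Omega)$ such that the following holds. For every uniformly shape regular family of triangulations with finitely many facet normals there is $c>0$ such that*

$$e(\phi_h)\ge c\,\max\big\{h_{\min},\,(\#\mathcal T_h)^{-2/(2d-1)}\big\}$$

*for all $\mathcal T_h$ in the family and all $\phi_h\in\mathcal S^1(\mathcal T_h)\cap\mathcal A$.*

*Proof.* Constants may depend on the family. Assume $0\notin\overline\Omega$, and take $\phi=|x|$, $n=x/|x|$, and $p=\sigma n$ with a nonzero function $0\le\sigma\in C_c^\infty(\Omega)$. Choose $x_0$ with $\sigma(x_0)>0$ that is orthogonal to none of the unit normals $\nu$, and a unit vector $v\perp x_0$. Let $Q$ be a small cube centered at $x_0$ with an edge parallel to $v$. On the doubled cube $2Q$ we then have

$$\sigma\ge c,\qquad|n\cdot\nu|\ge c,\qquad\partial_v(v\cdot n)\ge c.$$

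Put $e=e(\phi_h)$, $\xi_T=\nabla\phi_h|_T$, and $\Delta_T=\max_T(1-n\cdot\xi_T)$. If $T$ meets $Q$, then $T\cap2Q$ contains a ball of radius $ch_T$, on which the mean of $|n-\xi_T|^2$ is at least $ch_T^2$. Since $n$ varies by at most $Ch_T$ on $T$, the mean of $1-n\cdot\xi_T$ over this ball is at least $c\Delta_T$. Thus (6.1) gives $e>0$ and

$$\sum_{T\cap Q\ne\emptyset}h_T^d\Delta_T+\int_Q|n-\nabla\phi_h|^2\,\mathrm dx\le Ce.\tag{6.2}$$

If $T$ and $T'$ share a facet that meets $Q$, then $\xi_T-\xi_{T'}$ is parallel to its normal. Hence

$$|\xi_T-\xi_{T'}|\le C(\Delta_T+\Delta_{T'}).\tag{6.3}$$

Let $M$ be a large constant. We may assume that $e$ is small in terms of $M$, since otherwise the assertion is trivial. Divide $Q$ into slabs orthogonal to $v$ of equal thickness $\ell\in[Me^{1/2},2Me^{1/2}]$. The segments $L$ parallel to $v$ that cross one slab carry the cross-sectional measure, with total mass $|Q|/\ell$. Almost all of them pass between elements only through interiors of facets, and satisfy

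$$c\ell\le\operatorname{Var}_L(\nabla\phi_h)+\ell^{-1}\int_L|n-\nabla\phi_h|\,\mathrm ds.$$

Call $T$ *small* if $h_T<Me$. Suppose that at least half of the segments meet no small element. Integrating over them and using (6.2) and (6.3), we find

$$c\le C\sum_{T\cap Q\neq\emptyset,\ h_T\ge Me}h_T^{d-1}\Delta_T+Ce^{1/2}/\ell\le C/M,$$

which is false for large $M$. So at least half of the segments meet a small element, and in particular $h_{\min}<Me$. Since $Me\le\ell$, each small element meets a set of segments of measure at most $C(Me)^{d-1}$. Therefore $\#\mathcal T_h\,e^{d-1}\ge c\,e^{-1/2}$. □

**Remark 6.2.** The proposition applies to the uniform right-angled triangulations of a square, and thus contradicts ([4], Cor. 3.3) for $\alpha>0$. The proof given there uses $\|\nabla\mathcal I_h\phi\|_{L^\infty}\le\|\nabla\phi\|_{L^\infty}$ for the nodal interpolant. This fails for $\phi=|x|$ on the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, where the interpolant has gradient $(1,1)$. The *a posteriori* estimate of [4] is not affected.

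### 6.2. Arbitrary triangulations

**Proposition 6.3** (Optimality of the exponent)**.** *For every $N\ge1$ there is $f\in C_c^\infty(\Omega)$ with mean zero and $\|f\|_{W^{1,\infty}}\le C$ such that $e(\phi_h)\ge cN^{-2/d}$ whenever $\#\mathcal T_h\le N$ and $\phi_h\in\mathcal S^1(\mathcal T_h)\cap\mathcal A$.*

*Proof.* Divide a fixed closed cube $U\subset\Omega$ into cubes of side length $\kappa$, and let $\phi$ be the distance to the set of their centers. Let $\beta$ be a smooth function that is positive in $(-1/2,1/2)^d$ and zero elsewhere. On the cube with center $z$ set $p(x)=\kappa\beta((x-z)/\kappa)(x-z)$, and set $p=0$ outside $U$. Then (6.1) applies, and $\|f\|_{W^{1,\infty}}\le C$.

Consider a segment in $U$ with unit direction $v$ and length $\ell\ge M\kappa$, $M\ge1$, that does not lie in a grid hyperplane. Since $0\le\phi\le C\kappa$ in $U$, the mean of $v\cdot n$ along the segment is at most $C/M$ in modulus. The segment meets at most $C\ell/\kappa$ cubes. In each of them $|v\cdot n|\le t$ holds on a length of at most $Ct\kappa$, because $v\cdot(x-z)$ has unit derivative. Hence the mean of $|v\cdot n|$ is at least $c$. For a fixed large $M$, the triangle inequality shows that the mean of $|n-\xi|$ is at least $c/4$ for every constant vector $\xi$.

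Suppose that $T'=T\cap U$ contains a segment $L$ of length $2M\kappa$. Then $(T'+L)/2\subset T'$ has volume at least $2^{-d}|T'|$, and all its chords parallel to $L$ have length at least $M\kappa$. It follows that $\int_{T'}|n-\nabla\phi_h|\,\mathrm dx\ge c|T'|$. The remaining sets $T'$ have total volume at most $N(2M\kappa)^d$, which is at most $|U|/2$ for a suitable $\kappa\sim N^{-1/d}$. Thus $\int_U|n-\nabla\phi_h|\,\mathrm dx\ge c_0$ with $c_0>0$ independent of $N$.

By scaling, $|p|\ge c\kappa^2$ in $U$ outside a set of measure $c_0/4$. Since $|n-\nabla\phi_h|\le2$, identity (6.1) and the Cauchy–Schwarz inequality give $e(\phi_h)\ge c\kappa^2$. □

## Appendix A. Smoothing on nonconvex polygons

We prove Lemma 2.1 for a polygon with vertex set $\mathcal V$. The potential is reflected across the edges and flattened near the vertices. It is then mollified with a width that decreases towards $\mathcal V$.

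*Step 1: the width.* Set $\varrho=\operatorname{dist}(\cdot,\mathcal V)$ and

$$r(x)=\Big(1+\sum_{z\in\mathcal V}(|x-z|^2+\kappa^8)^{-1}\Big)^{-1/2},\qquad\mu=\kappa r^{-1/4},\qquad\widetilde w=c_*\mu r,\qquad w=\widetilde w/4.$$

The number $c_*\in(0,1]$ will be fixed in Step 3, and the constants used to choose it are independent of it. We have $r\sim\min\{1,\varrho+\kappa^4\}$ and $|\nabla r|+r|D^2r|\le C$. Hence

$$\kappa\le\mu\le C,\qquad|\nabla\widetilde w|+\widetilde w|D^2\widetilde w|\le Cc_*\mu.\tag{A.1}$$

Since $\varrho^{-3/2}$ is locally integrable, $\int_{\Omega^+}w^{-2}\,\mathrm dx\le C(c_*\kappa)^{-2}$.

*Step 2: extension and flattening.* For small $c_1>0$ the set $G_0=\{\operatorname{dist}(\cdot,\Omega)<c_1\varrho\}$ is bounded. Each point of $G_0\setminus\overline\Omega$ has a unique nearest edge, and its reflection in this edge lies in $\Omega$. Even reflection extends $\phi$ to $G_0$ with $|\nabla\phi|\le1$. The extension has a euclidean Lipschitz constant $L=L(\Omega)\ge1$. Indeed, points with $|x-y|\le c\max\{\varrho(x),\varrho(y)\}$ involve at most one edge, while the points of any other pair are moved by at most $C|x-y|$. Extend it further to an $L$-Lipschitz function $\overline\phi$ on $\mathbb R^2$ with the same range.

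Let $\Gamma\in C^1(\mathbb R)$ fix one point of this range and satisfy

$$\Gamma'(t)=\Big(1-\kappa^2L^{1/2}\operatorname{dist}(t,\phi(\mathcal V))^{-1/2}\Big)_+.$$

Set $u=\Gamma\circ\overline\phi$. Integrating $1-\Gamma'$ gives $|u-\overline\phi|\le C\kappa^2$. Since $\operatorname{dist}(\overline\phi,\phi(\mathcal V))\le L\varrho$, we have $|\nabla u|\le(1-\kappa^2\varrho^{-1/2})_+|\nabla\overline\phi|$. Therefore

$$|\nabla u|\le L\ \text{ in }\mathbb R^2,\qquad|\nabla u|\le1-c_2\mu^2\ \text{ in }G=G_0\cup\{\varrho<\kappa^4\},$$

where $c_2>0$ is so small that $c_2\mu^2\le1$ everywhere.

For small $c_3>0$, the function $\mu$ varies by at most a factor two on every ball $B(x,c_3r(x))$. This ball lies in $G$ whenever $\operatorname{dist}(x,\Omega)\le c_3r(x)$: it lies in $\{\varrho<\kappa^4\}$ if $\varrho(x)\le\kappa^4/2$, and in $G_0$ otherwise. For small $c_*$ this applies to all $x\in\Omega^+$.

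*Step 3: regularity.* For a bounded field $\xi$ define

$$M\xi(x)=\int\big(\mathrm{Id}+\nabla\widetilde w(x)\otimes y\big)\,\xi(x+\widetilde w(x)y)\,\rho(y)\,\mathrm dy,$$

and set

$$S\phi(x)=\int u(x+\widetilde w(x)y)\rho(y)\,\mathrm dy,\qquad q=M(1_G\nabla u).$$

Then $\nabla S\phi=M\nabla u$. Let $|\theta|=1$ and $|v|\le1$. Substituting $x'=x+\widetilde wy$ and differentiating the kernel gives

$$\theta\cdot(M\xi+w\,\partial_vM\xi)(x)=\int\big(k(y)\theta+\mathbf k(y)\big)\cdot\xi(x+\widetilde wy)\,\rho(y)\,\mathrm dy.\tag{A.2}$$

Here $k=1-\partial_v\rho/(4\rho)\in[3/4,5/4]$, and $\mathbf k$ collects the terms containing derivatives of $\widetilde w$. By (A.1), $|\mathbf k|\le Cc_*\mu(1+|y|)^2$ with $\mu=\mu(x)$. We have $\int k\rho\,\mathrm dy=1$, and $\int\mathbf k\rho\,\mathrm dy=0$ because $M$ preserves constants. The inequality $|k\theta+\mathbf k|\le k+\theta\cdot\mathbf k+|\mathbf k|^2/(2k)$ thus implies

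$$\int|k\theta+\mathbf k|\rho\,\mathrm dy\le1+Cc_*^2\mu^2.$$

Suppose that $|\xi|\le L$ everywhere and $|\xi|\le1-c_2\mu^2$ pointwise on $B(x,c_3r(x))$. The region $|y|>c_3/(c_*\mu)$ contributes at most $Cc_*^2\mu^2$ to (A.2). For sufficiently small $c_*$, the expression (A.2) is therefore at most

$$(1-c_2\mu^2/4)(1+Cc_*^2\mu^2)+Cc_*^2\mu^2\le1-c_2\mu^2/8.\tag{A.3}$$

This applies to $\xi=\nabla u$ on $\Omega^+$ and to $\xi=1_G\nabla u$ on $\mathbb R^2$, and it proves both regularity statements. For $v=0$ it gives $m^2\ge c_2\mu^2/8$, so (A.1) yields the rest of (ii) for small $c_*$. In $\Omega$ the difference $q-\nabla S\phi$ comes only from the region $|y|>c_3/(c_*\mu)$ and is at most $Cc_*^2\mu^2$. Together with (A.3), this gives (iii).

*Step 4: the cost.* Let $\widetilde\rho$ be the radial, exponentially decaying function with $\nabla\widetilde\rho=-y\rho$. For $0<t\le1$ put $U_t(x)=\int\nabla u(x+t\widetilde w(x)y)\widetilde\rho(y)\,\mathrm dy$. These fields are smooth and uniformly bounded. Differentiating the kernel shows, uniformly in $t$, that

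$$\operatorname{div}(t\widetilde w^2U_t)=\widetilde w\int y\cdot\nabla u(x+t\widetilde wy)\rho(y)\,\mathrm dy+\mathcal O(\widetilde w|\nabla\widetilde w|).$$

The first term on the right integrates over $t\in(0,1)$ to $S\phi-u$. Since $\widetilde w^2+\widetilde w|\nabla\widetilde w|\le C\kappa^2$, an integration by parts against $f$ gives $|K(S\phi)-K(u)|\le C\kappa^2\|f\|_{BV}$. As $|u-\phi|\le C\kappa^2$ in $\Omega$, this proves (iv). □
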